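# Order-Optimal Deterministic Adaptive Tracking of Constrained Euler-Lagrange Systems with Nearly Known Inertia and Strong Unknown Coriolis Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive tracking for Euler-Lagrange (E-L) systems whose unknown Coriolis force may be stronger than the actuator. The force comes from an inertia error of size $\varepsilon$ with bounded gradient, and the uncertainty is affine in $m$ parameters. The state is measured exactly and starts on the reference, which leaves some torque in reserve when the inertia error is ignored. For small $(m+1)\sqrt\varepsilon$, we construct a controller that meets the state and input constraints, keeps the error $O((m+1)\sqrt\varepsilon)$, and tracks asymptotically whenever the true plant can. Conversely, suppose that there are at least two degrees of freedom and that the Coriolis bound exceeds the actuator's sideways authority at a newly visited point of the reference. For $m\ge4$ and small $\varepsilon$, there are then smooth families on which every deterministic causal controller has worst-case error $\Omega(\min\{1,m\sqrt\varepsilon\})$. A planar example shows that feasibility of each plant does not suffice for such a controller to meet the constraints.

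## I. Introduction

A mechanical system with limits on position, speed and torque has to respect them while its parameters are still being learned. Barrier Lyapunov functions handle limits on the state [1], and auxiliary error signals handle saturation [2]. Ghosh and Bhasin [3] combine the two for E-L systems with known inertia and an unknown, linearly parameterized Coriolis matrix. Their Theorem 1 asserts constraint satisfaction and asymptotic tracking for any number of parameters. Its only requirement on the torque limit is that a feasible policy exists for the true plant.

Other designs either widen the error bounds during saturation [4] or impose feasibility conditions under which the actuator dominates the uncertain forces [5]–[7]. These conditions do not cover a Coriolis force that exceeds the torque limit. Such a force can occur even when the inertia is known very accurately, because it depends on derivatives of the inertia.

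Limits valid for all causal controllers are known for discrete-time systems [8], [9] and for safe learning from noisy observations [10]. Finite mistake bounds are available when a robust controller is supplied for each candidate model [11]. We know of no earlier matching bounds, in terms of the number of parameters, for torque-limited tracking of E-L systems.

This paper gives such bounds for an inertia error of size $\varepsilon$ with bounded gradient. We assume exact state measurement, zero initial error and a positive nominal torque reserve.

- For small $(m+1)\sqrt\varepsilon$, an error $O((m+1)\sqrt\varepsilon)$ is attainable without dominating the Coriolis force (Theorem 1).
- For $m\ge4$, no deterministic controller improves this order if the force can overpower the actuator sideways at a newly visited point of the reference (Theorem 2). The number of parameters that can be tolerated at a fixed small accuracy is then of order $\varepsilon^{-1/2}$.
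- Above an explicit critical torque, the dependence on $m$ disappears (Theorem 3).
- Theorem 1 of [3] is false, and no other deterministic controller can restore it under the same assumptions (Section IV).

The main tool is a second-order analogue of the "feeble fish" theorem of Burago, Ivanov and Novikov [12]. From their proof we take the growth of reachable volume and the intersection of forward and backward reachable sets. Their control acts in every direction, whereas ours acts only on velocity. We recover the missing directions from a commutator and the averaging argument of [13]. The adaptive law follows the consistent-model principle of [11], with the dimension count familiar from noise-free linear regression [14]. The lower bound uses a swept resonance, an idea borrowed from autoresonance [15].

## II. Problem Formulation

We write $\|\cdot\|$ for Euclidean and induced norms, $|S|$ for Lebesgue measure and $\mathbf e_i$ for the coordinate vectors. The centripetal-Coriolis vector of a symmetric matrix function $N(q)$ is

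$$c_N(q,v)=\sum_{i=1}^n\partial_{q_i}\Big[v_iN(q)v-\tfrac12\big(v^TN(q)v\big)\mathbf e_i\Big].\tag{1}$$

### A. Problem Statement

The plant is

$$\big(M_0(q)+\iota\Delta(q)\big)\ddot q+c_{M_0}(q,\dot q)+c_\Delta(q,\dot q)+G(q)+F(\dot q)=\tau,\tag{2}$$

where $q\in\mathbb R^n$, $G$ is gravity, $F$ is friction, and $\iota\in\{0,1\}$ is fixed. For $\iota=1$, this is the mechanical system with inertia $M_0+\Delta$. For $\iota=0$, the inertia is known exactly while the Coriolis term is not, as in [3]. All results hold in both cases.

**Property 1.** The known matrix $M_0$ is smooth and symmetric, with $m_1I\le M_0\le m_2I$ and $m_1>0$. The functions $G,F$ are $L$-Lipschitz. The matrix $\Delta$ is smooth and symmetric, and for all $q$ and all unit vectors $\xi$,

$$\|\Delta(q)\|\le\varepsilon,\qquad\|\partial_\xi\Delta(q)\|\le B.$$

**Property 2.** The triple $(\Delta,G,F)$ is a known affine function of a parameter $\theta\in\mathbb R^m$. The true value lies in a known set $\Theta$, every element of which satisfies Property 1. We call this an *$m$-parameter family*. The case $m=0$ is a known plant.

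**Constraint on plant state:** $\|q\|<\beta_1$ and $\|\dot q\|<\beta_2$.

**Constraint on control input:** $\|\tau\|\le\tau_{max}$. Measurable inputs obeying this bound, and the motions they produce, are called *admissible*.

**Assumption 1.** The reference $q_d$ is $C^2$, with $\|q_d\|\le\alpha_1<\beta_1$, $\|\dot q_d\|\le\alpha_2<\beta_2$ and $\ddot q_d$ bounded. The error $e=q-q_d$ satisfies $e(0)=\dot e(0)=0$.

**Assumption 2.** For all $t$ and all $\theta\in\Theta$, the nominal torque

$$\tau_d=M_0(q_d)\ddot q_d+c_{M_0}(q_d,\dot q_d)+G(q_d)+F(\dot q_d)$$

satisfies $\|\tau_d\|\le\tau_0<\tau_{max}$.

*Remark 1:* Assumption 2 does not involve $c_\Delta$, which may exceed $\tau_{max}$ by any fixed factor.

A *controller* may use the family, the whole reference and the exact past of the state. It is deterministic and gives each plant a unique admissible closed-loop motion. A motion that ceases to exist counts as violating every bound. The lower bounds use only one consequence of causality: if the equations of two plants coincide near the states that one of them visits during $[0,t]$, then their closed-loop motions coincide on $[0,t]$.

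A plant is *trackable* if it has an admissible motion on some half-line $[T,\infty)$ along which $e,\dot e\to0$. This is clearly necessary for asymptotic tracking.

The objective is to find the smallest error that a controller can guarantee over a family. Positive constants $c,C$ may depend on the fixed data, including $n$ and $B$. They never depend on $\varepsilon$ or $m$, and in the upper bounds they are uniform over families.

## III. Proposed Methodology

As in [3], performance is measured by a filtered error, here $r=\dot e+e$. Since $e(0)=0$,

$$\|e(t)\|\le\sup_{[0,t]}\|r\|,\qquad\|\dot e(t)\|\le2\sup_{[0,t]}\|r\|.\tag{3}$$

We take $\varepsilon\le m_1/2$ throughout. Every admissible motion then has $\|\ddot q\|\le C$ while $\|e\|+\|\dot e\|\le1$.

### A. Input Constraint Satisfaction Using Growth of Reachable Sets

The actuator cannot cancel $c_\Delta$. By (1), however, $c_\Delta$ is a sum of position derivatives of small functions. We show that such a force cannot prevent steering. Let $\mathcal D(\varrho)=\{(x,v):\|x\|\le\varrho,\ \|v\|\le\varrho\}$ and $c_0=1/400$.

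**Lemma 1.** For every $n$ and $A\ge1$ there is $\eta>0$ with the following property. Let $a_1,\dots,a_n:[0,1]\times\mathbb R^{2n}\to\mathbb R^n$ be $C^1$, together with all their derivatives in $(x,v)$. Put $b=\sum_i\partial_{x_i}a_i$, and suppose that

$$\|b\|,\ \|\partial_vb\|\le A,\qquad\|a_i\|,\ \|\partial_va_i\|\le\eta.$$

Then the system

$$\dot x=v,\qquad\dot v=b(t,x,v)+u,\qquad\|u\|\le1\tag{4}$$

can be steered from the origin at $t=0$ to any point of $\mathcal D(c_0)$ at $t=1$.

*Proof.* Constants in this proof depend only on $n$ and $A$. Write $z=(x,v)$ and $X=\partial_t+v\cdot\nabla_x$. Let $R_t\subset\mathcal D((A+1)t)$ be the set reachable from the origin at time $t$, and let $\chi(t,z)$ be its indicator. Set

$$W(T)=\int_0^T|R_t|\,dt,\qquad P(T)=|R_T|+W(T).$$

*Step 1: A Hamilton-Jacobi identity.* Let $d(t,z)$ be the minimum of $\|z(0)\|$ over trajectories of (4) through $(t,z)$. The minimum is attained because (4) is affine in a control with compact convex range. The function $d$ is locally Lipschitz. Hence the functions $f_k=\max\{1-kd,0\}$ are Lipschitz, are supported in a common compact set, and decrease to $\chi$.

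The function $f_k$ is nondecreasing along every trajectory. At a point of differentiability, therefore,

$$Xf_k+(b+u)\cdot\nabla_vf_k\ge0\qquad\text{for all }\|u\|\le1.\tag{5}$$

It is also constant along a minimizing trajectory that ends at this point. A backward difference along that trajectory gives $Xf_k+b\cdot\nabla_vf_k\le\|\nabla_vf_k\|$. Together with (5), this yields

$$Xf_k+b\cdot\nabla_vf_k=\|\nabla_vf_k\|\quad\text{a.e.}$$

Thus $|Xf_k|\le(A+1)\|\nabla_vf_k\|$, and integration by parts gives

$$\int_0^T\!\!\int\|\nabla_vf_k\|\le\int f_k(T,\cdot)+nA\int_0^T\!\!\int f_k.\tag{6}$$

*Step 2: Translation estimates.* Let $\chi^T$ equal $\chi$ for $0\le t\le T$ and zero elsewhere in $\mathbb R^{1+2n}$. For a measure-preserving map $\Psi$, put $J(\Psi)=\|\chi^T\circ\Psi-\chi^T\|_{L^1}$. This quantity is subadditive under composition. Consider

$$S_\sigma(t,x,v)=(t+\sigma,x+\sigma v,v),\qquad U_w(t,x,v)=(t,x,v+w).$$

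The first map is the flow of $X$. With $f_k$ in place of $\chi$, the two values of $J$ are at most

$$|\sigma|\Big(\int_0^T\!\!\int|Xf_k|+\int f_k(0,\cdot)+\int f_k(T,\cdot)\Big)\quad\text{and}\quad\|w\|\int_0^T\!\!\int\|\nabla_vf_k\|.$$

Using (6) and letting $k\to\infty$, we obtain $J(S_\sigma)\le C|\sigma|P(T)$ and $J(U_w)\le C\|w\|P(T)$.

The commutator $U_{-w}S_{-\sigma}U_wS_\sigma$ translates $x$ by $-\sigma w$ and fixes $t$ and $v$. Consequently, every map

$$\Psi(t,x,v)=(t+\sigma,\ x+\sigma v+\xi,\ v+w),\qquad|\sigma|\le\ell,\quad\|\xi\|\le\ell^2,\quad\|w\|\le\ell,$$

satisfies $J(\Psi)\le C\ell P(T)$. Let $\mathcal A_\ell\chi^T$ be the average of $\chi^T\circ\Psi$ over these $(\sigma,\xi,w)$. Then

$$\|\mathcal A_\ell\chi^T-\chi^T\|_{L^1}\le C\ell P(T).\tag{7}$$

*Step 3: A uniform lower bound on volume.* Each $R_t$ with $t>0$ has interior points. Indeed, adding a small polynomial $\xi_2t^2+\xi_3t^3$ to the uncontrolled solution $x(\cdot)$ gives another trajectory of (4). So $W(T)>0$ for $T>0$.

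Put $Q=3n+1$. For fixed $(t,x,v)$, the map $(\sigma,\xi,w)\mapsto\Psi(t,x,v)$ preserves volume, so $\mathcal A_\ell\chi^T\le CW(T)\ell^{-Q}$. Choose $\ell$ to make this bound equal to $1/2$. The left side of (7) is then at least $W(T)/2$, and hence

$$W^{1-1/Q}\le C(W'+W)\quad\text{a.e.}$$

Since $W(T)\le CT$, the last term can be absorbed on an interval $[0,T_A]$ that depends only on $n$ and $A$. Integration gives

$$W(T)\ge cT^Q,\qquad0\le T\le T_A.\tag{8}$$

*Step 4: Passage to the limit.* Suppose that the lemma fails. Then there are drifts $b_j$, with $\eta_j\to0$, and unreachable targets $(x_j,v_j)\in\mathcal D(c_0)$. Let $\chi_j$ be the corresponding indicators, extended by zero outside $0\le t\le1$.

For fixed $\ell$, the functions $\mathcal A_\ell\chi_j$ are bounded and equicontinuous, with supports in a common compact set. By (7) with $T=1$, the sequence $\chi_j$ is therefore precompact in $L^1$. A subsequence converges to an indicator $\chi_\infty$. Its sections $R_t^\infty$ lie in $\mathcal D((A+1)t)$ and satisfy (8).

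Take a continuous control $u(t)$ with $\|u\|\le1$, and a test function $\psi\ge0$ supported in $0<t<1$. Integrating (5) by parts and letting $k\to\infty$ gives

$$\iint\chi_j\big[X\psi+u\cdot\nabla_v\psi+b_j\cdot\nabla_v\psi+\psi\,\mathrm{div}_vb_j\big]\le0.$$

Both $b_j$ and $\mathrm{div}_vb_j$ are bounded, and both are sums of $x$-derivatives of functions that tend uniformly to zero. They thus tend to zero weak-$*$ in $L^\infty$. Since $\chi_j$ converges strongly in $L^1$, the last two terms disappear in the limit. In the sense of distributions,

$$(X+u(t)\cdot\nabla_v)\chi_\infty\ge0.\tag{9}$$

*Step 5: The limit fills a box.* Between times $t_0<t_1$, the flow of $\dot x=v$, $\dot v=u(t)$ is

$$(x,v)\mapsto\big(x+(t_1-t_0)v,\ v\big)+\zeta_u,$$

where $\zeta_u$ is the response from the origin. By (9), outside a null set of times, this flow maps $R^\infty_{t_0}$ into $R^\infty_{t_1}$ up to a null set. One exceptional set of times serves for a countable dense set of controls.

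If $T=t_1-t_0\ge0.4$, the closure of the resulting vectors $\zeta_u$ contains $\mathcal D(1/50)$. To see this, note that $(x,v)$ is reached by the control that is affine in time with end values $6x/T^2-2v/T$ and $4v/T-6x/T^2$. Both have norm less than one.

By (8), we can choose a nonexceptional $t_0<0.05$ with $|R^\infty_{t_0}|>0$ and $2(A+1)t_0\le1/100$. Take a nonexceptional $t_1\in(0.45,0.55)$, and put

$$S=\{(x+(t_1-t_0)v,v):(x,v)\in R^\infty_{t_0}\},\qquad N=\mathcal D(1/100)\setminus R^\infty_{t_1}.$$

The continuous function $\zeta\mapsto|N\cap(S+\zeta)|$ vanishes on $\mathcal D(1/50)$ by the preceding paragraphs. It vanishes elsewhere because $S,N\subset\mathcal D(1/100)$. Its integral is $|N||S|$, so $|N|=0$. Hence $\chi_j\to1$ in measure on $(0.45,0.55)\times\mathcal D(1/100)$.

*Step 6: Time reversal.* The substitution

$$\tilde x(t)=x(1-t)-x_j+tv_j,\qquad\tilde v(t)=v_j-v(1-t)$$

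turns trajectories that end at the target into trajectories from the origin of another system (4), with the same bounds. Apply Steps 4 and 5 to these systems along a further subsequence.

The points reachable from the origin and the points from which the target is reachable then both fill $(0.45,0.55)\times\mathcal D(1/200)$, up to sets whose measure tends to zero. For large $j$ they intersect. The target is then reachable, a contradiction. ∎

We now rescale. Let $t_k=kh$, and let the subscript $k$ denote values at $t_k$.

**Lemma 2.** There are constants $\mu,\Lambda>0$ and $0<\delta\le\min\{1,c_0\mu,\beta_1-\alpha_1,\beta_2-\alpha_2\}$ such that the following holds for small $\varepsilon$ and $h=\Lambda\sqrt\varepsilon$. For every plant satisfying Property 1 and Assumption 2, every state with $\|e_k\|+\|\dot e_k\|\le\delta/2$, and every $(x_*,v_*)\in\mathcal D(c_0)$, some admissible input gives

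$$e_{k+1}=e_k+h\dot e_k+\mu h^2x_*,\qquad\dot e_{k+1}=\dot e_k+\mu hv_*.\tag{10}$$

*Proof.* Choose $\mu$ and then $\delta$ so small that

$$\big\|M_0(q)(\ddot q_d+\mu u)+c_{M_0}(q,\dot q)+G(q)+F(\dot q)\big\|\le\tfrac12(\tau_0+\tau_{max})\tag{11}$$

whenever $\|u\|\le1$ and $\|e\|+\|\dot e\|\le\delta$. Let $\vartheta(\dot q)$ be smooth, compactly supported, and equal to one for $\|\dot q\|\le\beta_2$. Consider the auxiliary system

$$\ddot e=-M_0(q_k)^{-1}\vartheta(\dot q)c_\Delta(q,\dot q)+\mu u,\qquad\|u\|\le1.$$

The substitution $e(t_k+ht)=e_k+ht\dot e_k+\mu h^2x(t)$ puts it in the form (4), with $A$ independent of $h\le1$. Since $\partial_x=\mu h^2\partial_q$, formula (1) gives

$$a_i=-\frac{\vartheta(\dot q)}{\mu^2h^2}M_0(q_k)^{-1}\Big[\dot q_i\Delta\dot q-\tfrac12(\dot q^T\Delta\dot q)\mathbf e_i\Big].$$

Thus $\|a_i\|,\|\partial_va_i\|\le C/\Lambda^2$. For large $\Lambda$, Lemma 1 provides a trajectory satisfying (10).

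Along this trajectory, $\|\ddot e\|\le\mu(A+1)$. For small $h$ it therefore keeps $\|e\|+\|\dot e\|\le\delta$, where $\vartheta=1$. The torque that produces it in (2) is the vector in (11) plus

$$\big(I-M_0(q)M_0(q_k)^{-1}\big)c_\Delta+\iota\Delta\ddot q=O(h+\varepsilon).$$

This torque is admissible for small $\varepsilon$. ∎

### B. State Constraint Satisfaction Using Consistent Estimates

A parameter is *consistent* if the recorded motion and input satisfy its equation (2) almost everywhere. At each $t_k$, the controller keeps its estimate $\hat\theta\in\Theta$ if that estimate is still consistent. Otherwise, and at $t=0$, it selects a consistent element of $\Theta$, choosing a trackable one whenever possible.

Put $\delta_h=c_0\mu h^2/4$. For each trackable $\theta$, fix an admissible motion $q^\theta$ on $[T_\theta,\infty)$ along which $\|e\|+\|\dot e\|$ is at most $\delta_h$ and tends to zero. Call $q^{\hat\theta}$ *available* if $\hat\theta$ is trackable and $t_k\ge T_{\hat\theta}$.

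On $[t_k,t_{k+1})$, the controller applies an input planned for the plant $\hat\theta$ by the first applicable rule.

1. If $q^{\hat\theta}$ is available and its state equals the current state, use its input.
2. If $q^{\hat\theta}$ is available and $\|e_k\|+\|\dot e_k\|\le\delta_h$, use Lemma 2 to reach its state at $t_{k+1}$.
3. Otherwise, use Lemma 2 with $x_*=0$ and $v_*=-(\dot e_k+h^{-1}\mathrm{sat}(r_k))/\mu$. Here $\mathrm{sat}$ is the projection onto the ball of radius $c_0\mu h/2$.

In rules 2 and 3, the required $(x_*,v_*)$ lies in $\mathcal D(c_0)$ as long as $h\le1$ and $\|e_k\|+\|\dot e_k\|\le\delta/2$. The motion planned by rule 3 satisfies

$$r_{k+1}=r_k-\mathrm{sat}(r_k),\qquad e_{k+1}=(1-h)e_k+hr_k.\tag{12}$$

**Theorem 1.** There are $c,C>0$ such that, for every $m$-parameter family satisfying Assumptions 1 and 2 with $(m+1)\sqrt\varepsilon\le c$, this controller has the following properties.

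(i) The state constraints hold, and $\|r(t)\|\le C(m+1)\sqrt\varepsilon$ for all $t\ge0$.

(ii) The input constraint holds.

(iii) The estimate changes at most $m$ times, and all closed-loop signals are bounded.

(iv) If the true plant is trackable, then $e,\dot e\to0$.

*Proof.* We argue up to the first time at which $\|e\|+\|\dot e\|=\delta/2$, and show that there is no such time.

Call a period a *miss* if the actual motion differs from the planned one. Equation (2) is affine in $\theta$, so the consistent elements of $\mathbb R^m$ form an affine subspace. It contains the true parameter and shrinks with time. After a miss, uniqueness of solutions shows that it no longer contains $\hat\theta$, so its dimension drops. Hence there are at most $m$ misses.

(i) In any period, $r$ changes by at most $Ch$. In a period that is not a miss, $\|r_{k+1}\|\le\max\{\|r_k\|,\delta_h\}$. Therefore

$$\|r(t)\|\le\delta_h+C(m+1)h.$$

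If $c$ is small, (3) gives $\|e\|+\|\dot e\|<\delta/2$. The bound thus holds for all time, and the choice of $\delta$ gives the state constraints.

(ii) Every planned input is admissible.

(iii) The estimate changes only after a miss, so it takes finitely many values. The state and input are bounded by (i) and (ii).

(iv) The true parameter is always consistent, so every estimate is trackable. After the last miss, $\hat\theta$ is constant and every plan is followed exactly. If only rule 3 were used from then on, (12) would give $r_k=0$ after finitely many periods, and then $e_k,\dot e_k\to0$. So rule 1 or rule 2 eventually applies. From the next sampling instant on, the motion is $q^{\hat\theta}$. ∎

*Remark 2:* Taking $m=0$ shows that each plant, once known, can be kept within $O(\sqrt\varepsilon)$ of the reference. Any error of larger order is caused by not knowing $\theta$. Theorem 1 is an existence result: Lemma 1 is proved by compactness, and no efficient planning algorithm is claimed.

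### C. Lower Bound Using Inertia Gratings

Let $n\ge2$, and let $G,F$ be fixed and known. Choose $t_0$ with $V=\|\dot q_d(t_0)\|>0$. Let $\omega=\dot q_d(t_0)/V$, and let $\nu\perp\omega$ be a unit vector. Write

$$\bar q=q_d(t_0),\qquad\bar M=M_0(\bar q),\qquad\bar\tau=\tau_d(t_0),\qquad\gamma_0=\nu^T\ddot q_d(t_0)/V^2.$$

The forward and sideways coordinates are $s=\omega^T(q-\bar q)$ and $y=\nu^T(q-\bar q)$. Define the *sideways excess*

$$E=\tfrac12BV^2\,\nu^T\bar M^{-1}\nu-\nu^T\bar M^{-1}\bar\tau-\tau_{max}\|\bar M^{-1}\nu\|.\tag{13}$$

It compares the sideways acceleration that the Coriolis force can cause with the most that the actuator can oppose. If $BV^2>2\tau_{max}m_2/m_1$, then $E>0$ for a suitable sign of $\nu$.

Fix the following data:

- numbers $0<B'<B$, $\Gamma>0$ and $\gamma\in\mathbb R$;
- a smooth function $\rho:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and integral $\bar\rho$;
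- a smooth compactly supported cutoff $\vartheta_0:\mathbb R^n\to[0,1]$ equal to one near $\bar q$.

Put $\lambda=\varepsilon/B$ and $w=\sqrt{\lambda/\Gamma}$. *Slab $j$* is the region $jw\le s\le(j+1)w$. We use only slabs inside $|s|\le\ell$, where $\ell$ is small. A *grating* in slab $j$ is

$$\phi_j(q)=B'\lambda\,\vartheta_0(q)\,\rho(s/w-j)\Big[\theta_{j1}\sin\frac Z\lambda+\theta_{j2}\cos\frac Z\lambda\Big],\qquad Z=y-\sigma s-\tfrac12\gamma s^2,\tag{14}$$

where $\theta_{j1}^2+\theta_{j2}^2\le1$ and the tilt $\sigma$ is $O(\ell)$. Set $\phi=\sum_j\phi_j$ and $\Delta=\phi I$.

Below, $o(1)$ denotes terms that tend to zero as $\varepsilon$, $\ell$ and the distance of the state from $(\bar q,V\omega)$ tend to zero. They do so uniformly in the parameters and the admissible input. We have $|\phi|\le\varepsilon$, $\nabla Z=\nu+o(1)$ and $\lambda/w=o(1)$. Thus $\|\nabla\phi\|\le B'+o(1)$, and Property 1 holds for small $\varepsilon$ and $\ell$.

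Suppose that a motion enters slab $j$ with $Z=Z_j$. The grating is *tuned* to this motion if

$$(\theta_{j1},\theta_{j2})=\big(\cos(Z_j/\lambda),\,-\sin(Z_j/\lambda)\big).$$

In that case, $\nabla\phi=B'\rho\cos((Z-Z_j)/\lambda)\,\nu+o(1)$ in the slab. Since $c_\Delta=(\dot q^T\nabla\phi)\dot q-\frac12\|\dot q\|^2\nabla\phi$, equation (2) becomes

$$\bar M\big(\ddot q-\ddot q_d(t_0)\big)=\tau-\bar\tau+\tfrac12B'V^2\rho\cos\Big(\frac{Z-Z_j}\lambda\Big)\nu+o(1).\tag{15}$$

Near $(\bar q,V\omega)$ we have $\dot s>0$. Let primes on $y$ and $Z$ denote derivatives with respect to $s$ along the motion. Then $y'=o(1)$ and $y''=(\ddot y-y'\ddot s)/\dot s^2$, so

$$Z''=V^{-2}\nu^T\ddot q-\gamma+o(1).\tag{16}$$

The acceleration bound for admissible motions gives $|Z''|\le K$, where $K$ does not depend on $B'$, $\rho$ or $\Gamma$.

**Lemma 3.** Let $\sigma=0$ and $\gamma<\gamma_0+E/V^2$. Then $B',\rho,\Gamma$ can be chosen so that the following holds for small $\varepsilon$ and $\ell$. If an admissible motion crosses a tuned slab while sufficiently close to $(\bar q,V\omega)$, and has $Z'\ge0$ on entry, then it has $Z'\ge0$ on exit.

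*Proof.* There are two cases.

*Case 1: $Z'\ge Kw$ on entry.* The claim follows from $|Z''|\le K$.

*Case 2: $0\le Z'<Kw$ on entry.* Throughout the slab $|Z'|\le2Kw$, so $|Z-Z_j|/\lambda\le2K/\Gamma$. Take $\Gamma>2K$. By (13), (15) and (16), the mean of $V^2Z''$ over the slab is at least

$$V^2(\gamma_0-\gamma)+E-\tfrac12V^2\nu^T\bar M^{-1}\nu\,\big[B-B'\bar\rho\cos(2K/\Gamma)\big]+o(1).$$

The first two terms have a positive sum. The bracket can be made arbitrarily small by taking $B'$ near $B$, $\bar\rho$ near one and $\Gamma$ large. Hence $Z'$ increases across the slab. ∎

Tuned gratings therefore keep the slope $y'$ at or above $\gamma s$ at the slab boundaries. We sweep this barrier through all slopes close to that of the reference. Call $t_0>0$ a *first visit* if $q_d(t)\ne q_d(t_0)$ for all $t<t_0$.

**Theorem 2.** Let $n\ge2$, let $G,F$ be known, and let Assumptions 1 and 2 hold. Suppose that $V>0$ and $E>0$ at some first visit $t_0$, for some $\nu$. Then there is $c>0$ such that, for all small $\varepsilon$ and all $m\ge4$, there is an $m$-parameter family with compact convex $\Theta$ on which every controller satisfies

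$$\sup_{\theta\in\Theta}\ \sup_{t\ge0}\|r(t)\|\ge c\min\{1,m\sqrt\varepsilon\}.$$

*Proof.* Choose $T_0<t_0$ such that $\omega^T\dot q_d\ge V/2$ on $\mathcal I=[t_0-T_0,t_0+T_0]$. Since $t_0$ is a first visit, the support of $\vartheta_0$ can be kept at positive distance from $q_d([0,t_0-T_0])$.

Take $\sigma=0$ and $\gamma=\gamma_0+E/(2V^2)$, and choose $B',\rho,\Gamma$ by Lemma 3. For a small constant $\ell_0$, let

$$N=\min\{\lfloor m/4\rfloor,\lfloor\ell_0/w\rfloor\},\qquad\ell=Nw.$$

Place gratings in the slabs $j=-N,\dots,N-1$. This uses $4N\le m$ parameters, which range over a product of discs. Any remaining parameters are set to zero.

Suppose that a controller keeps $\|r\|\le c_1\ell$ for every $\theta$, where $c_1\le1$. By (3), for small $\ell_0$, each closed-loop motion avoids the support of $\vartheta_0$ before $\mathcal I$. During $\mathcal I$ it crosses the slabs in order, at times with $|t-t_0|=O(\ell)$. Taylor expansion of the reference gives

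$$s=V(t-t_0)+\ell\,o(1)+O(c_1\ell),\qquad\dot y=\gamma_0V^2(t-t_0)+\ell\,o(1)+O(c_1\ell).$$

Hence, for $|s|\le\ell$,

$$y'=\gamma_0s+\ell\,o(1)+O(c_1\ell).\tag{17}$$

Now $Z'=y'-\gamma s$ and $\gamma>\gamma_0$. For small $\ell_0$ and $c_1$, every plant of the family therefore has

$$Z'>0\ \text{ at }s=-\ell,\qquad Z'<0\ \text{ at }s=\ell.\tag{18}$$

We next select one plant. Start from $\theta=0$. For $j=-N,\dots,N-1$ in turn, run the closed loop until it enters slab $j$ during $\mathcal I$, and tune grating $j$ to that entry point. The motion has not yet met the support of this grating or of any later one. By causality, neither this choice nor the later choices alter the motion up to that entry.

The result is a constant parameter vector whose closed-loop motion finds every grating tuned. Lemma 3 carries $Z'\ge0$ from $s=-\ell$ to $s=\ell$, which contradicts (18). Finally, $\ell\ge\min\{mw/8,\ell_0/2\}$ and $w=\sqrt{\varepsilon/(B\Gamma)}$. ∎

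Under the hypotheses of Theorem 2, the optimal error on the worst $m$-parameter family is thus $\Theta(m\sqrt\varepsilon)$ throughout the range $4\le m\le c/\sqrt\varepsilon$.

### D. The Critical Torque

Theorem 2 needs some condition on the torque. The relevant threshold is

$$\tau_c(t)=\max\Big\{\|\tau_d(t)-f\|:\ f\perp\dot q_d(t),\ \|f\|\le\tfrac12B\|\dot q_d(t)\|^2\Big\}.$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\varepsilon$ be small.

(i) Suppose that $\tau_c(t)\le\tau_1<\tau_{max}$ for all $t$ and $\theta$, with $\tau_1$ fixed. Put $p=M_0(q)r$. Then the feedback $\tau=-\tau_{max}\,p/\max\{\|p\|,\varepsilon\}$ keeps $\|r\|\le C\varepsilon$, for every $m$.

(ii) Suppose that $n\ge2$, that $G,F$ are known, and that $\tau_c(t_0)>\tau_{max}$ at a first visit. Then for every $m\ge C$ there is an $m$-parameter family on which every controller satisfies $\sup_\theta\sup_t\|r\|\ge c\min\{1,\sqrt{m\varepsilon}\}$.

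*Proof.* (i) We have $c_\Delta=\dot\Delta\dot q-g$, where $g=\frac12\nabla_q(\dot q^T\Delta\dot q)$ satisfies $\|g\|\le\frac12B\|\dot q\|^2$ and $g^T\dot q=\frac12\dot q^T\dot\Delta\dot q$. Let $g_\perp$ be the part of $g$ orthogonal to $\dot q$. Then

$$c_\Delta=H(\dot\Delta,\dot q)-g_\perp,\qquad H(N,v)=Nv-\frac{v^TNv}{2\|v\|^2}v,\qquad H(N,0)=0.$$

The function $H$ is linear in $N$ and $C\|N\|$-Lipschitz in $v$. While $\|e\|+\|\dot e\|\le1$, the vector $\zeta=H(\Delta,\dot q)$ therefore satisfies $\zeta=O(\varepsilon)$ and $\dot\zeta=H(\dot\Delta,\dot q)+O(\varepsilon)$ a.e. For $\tilde p=p+\zeta$, equation (2) gives

$$\dot{\tilde p}=\tau-\tau_d+g_\perp+O(\|e\|+\|\dot e\|+\varepsilon).$$

Write $g_\perp=(\|\dot q\|^2I-\dot q\dot q^T)\xi$ with $\|\xi\|\le B/2$. Replacing $\dot q$ by $\dot q_d$ changes this vector by $O(\|\dot e\|)$ and gives a vector allowed in the definition of $\tau_c$. In a small fixed tube about the reference, it follows that

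$$\|\dot{\tilde p}-\tau\|\le\tau_2:=\tfrac12(\tau_1+\tau_{max}).$$

If $\|\tilde p\|\ge C_1\varepsilon$ with $C_1$ large, the feedback is saturated and

$$\tilde p^T\dot{\tilde p}\le-\tau_{max}(\|\tilde p\|-2\|\zeta\|)+\tau_2\|\tilde p\|<0.$$

Since $\tilde p(0)=O(\varepsilon)$, both $\tilde p$ and $r$ remain $O(\varepsilon)$. By (3), the motion never leaves the tube.

(ii) Assumption 2 forces $V>0$. By convexity, the maximum defining $\tau_c(t_0)$ is attained at some $f=\frac12BV^2\nu$. Take $\mathcal I$, $\vartheta_0$ and $2N$ slabs as in Theorem 2, with $\ell=Nw\le\ell_0$ and now $\gamma=0$. Any motion with $\|r\|\le c_1\ell\le\ell$ has $|y'|\le C_2\ell$ in the slabs, by (17).

In each slab, include one grating for every tilt $\sigma=iw$ with integer $|i|\le C_2N+1$. Require the norms of their parameter pairs to sum to at most one, so that Property 1 still holds. This uses at most $C_3N^2$ parameters, and we take

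$$N=\min\{\lfloor\sqrt{m/C_3}\rfloor,\lfloor\ell_0/w\rfloor\}.$$

Suppose that a controller keeps $\|r\|\le c_1\ell$ on this family. Select the parameters slab by slab as before. In each slab, tune the grating whose tilt is nearest to the entry slope, and set the others to zero. Then $|Z'|\le(K+1)w$ in the slab, so $|Z-Z_j|/\lambda\le(K+1)/\Gamma$.

Average (15) over the time spent in $|s|\le\ell$, which is $(2\ell/V)(1+o(1))$. The average of the grating term is as close to $f$ as we wish, for suitable $B',\rho,\Gamma$ and small $\ell_0$. The average of $\bar M\ddot e$ then has norm at least $\frac12(\tau_c(t_0)-\tau_{max})$. So $\dot e$ changes by at least $c_2\ell$, with $c_2>0$ independent of $c_1$. This contradicts (3) when $4c_1<c_2$. ∎

*Remark 3:* If $M_0=I$ and $\tau_d(t_0)\perp\dot q_d(t_0)$, then $\max_\nu E=\tau_c(t_0)-\tau_{max}$. This covers, for example, a free particle whose reference moves at constant nonzero speed without revisiting a point. For such a reference, $\sup_t\tau_c(t)$ exactly separates the law $m\sqrt\varepsilon$ from an $O(\varepsilon)$ error that is independent of $m$.

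## IV. A Planar Example

The gratings also force a violation of the state constraint itself. Take

$$n=2,\qquad M_0=I,\qquad G=F=0,\qquad B=5,\qquad\tau_{max}=2,\qquad\beta_2=2,$$

with the reference

$$q_d(t)=\begin{bmatrix}\sin(1-\exp(-t))\\ \cos(1-\exp(-t))\end{bmatrix}$$

and zero initial error. Then $\alpha_1=\alpha_2=1$ and $\|\tau_d\|\le\sqrt2$. At $t_0=0$, with $\nu=(0,1)^T$, we have $s=q_1$, $y=q_2-1$, $V=1$, $\gamma_0=-1$ and $E=3/2$. Lemma 3 thus applies with $\gamma=0$, that is, with $Z=y$.

Fix a small $\ell_*>0$ and set $\beta_1=\sqrt{1+\ell_*^2}$. Then take $\varepsilon$ small, and place gratings in the slabs $j=0,\dots,N-1$, where $N=\lceil\ell_*/w\rceil$.

*Every plant is feasible.* Since $\dot q_d,\ddot q_d\to0$, the reference is itself an admissible motion for large $t$. Each plant is therefore trackable. Theorem 1 with $m=0$ gives it an admissible input that meets both state constraints and tracks asymptotically.

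*Every controller fails.* Accelerations are bounded, so each admissible motion crosses all the slabs while within $O(\ell_*)$ of its initial state. Tune the gratings in order, as in Theorem 2. Lemma 3 gives $y'\ge0$ at every slab boundary, because $y'(0)=0$. Hence $y'\ge-Kw$ in between.

To obtain a strict violation, extend the gratings to $j=2N-1$. The feasibility argument is unchanged. At $s=2Nw\ge2\ell_*$ we have $y\ge-2KNw^2=-O(\ell_*w)$, and so

$$\|q\|^2\ge1+4\ell_*^2-O(\ell_*w)>\beta_1^2$$

for small $\varepsilon$.

For $\iota=0$, the inertia is exactly $I$, and the Coriolis matrix $V_m=\dot q\nabla\phi^T-\frac12\nabla\phi\,\dot q^T$ is linear in $\theta$. Every plant satisfies Properties 1–2 and Assumptions 1–3 of [3]. Yet no deterministic causal controller achieves conclusions (i) and (ii) of [3, Theorem 1] on the whole family. For $\iota=1$, the same obstruction occurs in conservative mechanical systems.

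*Remark 4:* The gap in the proof in [3] concerns the matrix $K_d$. It is defined there as $M^{-1}-K_2$, but $K_d$ and $K_2$ are then given separate update laws. Under saturation, those laws do not in general preserve the defining identity.

## V. Conclusion

For an inertia error of size $\varepsilon$ with bounded gradient, exact state measurement, zero initial error and a nominal torque reserve, constrained adaptive tracking does not require the actuator to dominate the Coriolis force. It is enough that $(m+1)\sqrt\varepsilon$ be small. When the sideways excess is positive at a first visit, each unknown parameter costs order $\sqrt\varepsilon$ in worst-case error, up to a constant total, and no deterministic controller avoids this cost.

The lower bounds use smooth regressors with compact support and do not address analytic regressors. When $\tau_{max}<\tau_c(t_0)$ at a first visit but no sideways excess is positive, a gap remains between $\sqrt{m\varepsilon}$ and $m\sqrt\varepsilon$. Closing this gap and treating measurement noise are left open.
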